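# The Price of Keeping Up: The Exact Risk–Release Frontier for Selective Acting on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator gates a language model's outputs with one of $m$ score thresholds, under a contract that caps the failure rate among released outputs at $\alpha$ at every round. Conformal Selective Acting (Khosravi and Huo, 2026) meets this contract up to vanishing slack when the safe threshold is stable. We drop all assumptions on the stream and ask: what risk $\beta$ must a wrapper accept in order to release, at every round, a fraction $c$ of what the best threshold that has kept the contract releases?

We determine the attainable pairs $(\beta,c)$ exactly, for every $\alpha$ and $m$. At $\beta=\alpha$ the best fraction is $1/m$. Never falling behind costs exactly the root $\beta_m$ of
$$\beta=\alpha m\Big(1-\big(\tfrac{\beta-\alpha}{1-\alpha}\big)^{1/m}\Big),$$
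which increases to $\alpha\big(1+W(\tfrac{1-\alpha}{e\alpha})\big)$, where $W$ is Lambert's function. For a 5% contract and any number of thresholds, a risk of about 5.24% buys half of the releases and about 12.6% buys all of them. Our wrapper works for arbitrary gates on adaptive adversarial streams, and its release guarantee holds surely. The matching lower bound holds even for nested thresholds on a perfectly calibrated score.

## 1 The Deployment Environment

**A motivating scenario.** A firm releases a model's code patches only when their score passes a threshold, and promises that at most 5% of released patches fail its tests. The model is retrained and the workload changes. An auditor may arrive on any day, replay the log under each of the fifteen candidate thresholds, and discard those that would ever have broken the promise. The firm wants to have released at least as much as every survivor. What failure rate can it then guarantee?

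**The deployment loop.** There are $m$ *gates*. At round $t$, gate $g$ makes a recommendation $a_t(g)\in\{0,1\}$. The main example is a grid of thresholds on a score, $a_t(g)=\mathbf 1\{S_t\le q^{(g)}\}$, but a gate may be any release rule. Let $z_t=1$ if the output fails the verifier and $z_t=0$ otherwise.

The stream chooses $(a_t(\cdot),z_t)$ as an arbitrary, possibly random, function of the past. The wrapper sees the recommendations and any score, makes a decision $A_t\in\{0,1\}$ using fresh randomness, and then sees $z_t$. As in Conformal Selective Acting (CSA) [12], the verifier runs on every round. Write
$$N_T=\sum_{t\le T}A_t,\qquad F_T=\sum_{t\le T}A_tz_t,$$
and define $N_T(g),F_T(g)$ likewise with $a_t(g)$ in place of $A_t$. The selective risk is $F_T/(N_T\vee1)$.

**The contract.** Fix $\alpha\in(0,1)$ and a nondecreasing tolerance $b:\mathbb N_0\to[0,\infty)$. Gate $g$ is *compliant through $T$* if
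$$F_t(g)\le\alpha N_t(g)+b(N_t(g))\quad\text{for all }t\le T.$$
It is *live* at round $t$ if it is compliant through $t-1$. Let $\mathrm{OPT}_T$ be the largest $N_T(g)$ among gates compliant through $T$, or $0$ if there are none.

**Definition 1.1.** Take $b\equiv0$. A pair $(\beta,c)\in[\alpha,1)\times(0,1]$ is *attainable with $m$ gates* if there are a wrapper, a function $\varrho(T)=o(T)$ and $p>0$ such that on every stream, with probability at least $p$,
$$F_T\le\beta N_T+\varrho(T)\quad\text{and}\quad N_T\ge c\,\mathrm{OPT}_T-\varrho(T)\qquad\text{for all }T.\tag{1}$$

This definition is deliberately weak, which strengthens the lower bound. Our wrapper satisfies much more.

**Contributions.**

1. The exact set of attainable pairs for every $\alpha$ and $m$ (Theorem 5.2).
2. *Threat-Priced Acting* (TPA), which attains every such pair with $\beta>\alpha$. It has no additive loss in releases, and its excess failures are $O(\sqrt{T(\log m+\log\log T)})$ (Theorem 5.1).
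3. A variant that keeps the optimal worst-case risk $\beta_m$ and also has risk $\alpha+o(1)$ whenever the safe threshold is fixed (Theorem 5.4).

## 2 Why Keeping Up Is Hard in This Setting

**Wrapper side: one reserve can be spent many times.** Correct releases give a gate a reserve $\alpha N_t(g)-F_t(g)$, which it may later spend on failures. The same correct outputs fund all $m$ gates, but they fund the wrapper only once.

This defeats the natural assumption-free analogue of CSA's rule. That analogue is the *max-live rule*, which releases whenever some live gate does. For thresholds, it deploys the largest live one.

**Benchmark side: compliance must be anytime.** A gate that is checked only at the current round may borrow against future successes. A wrapper bound at every round cannot.

**Proposition 2.1.** *Let $b\equiv 0$.*

*(i) The max-live rule satisfies $F_T\le\frac{m\alpha}{1-\alpha+m\alpha}N_T+m$ on every stream. The coefficient is best possible, even for thresholds.*

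*(ii) If $\mathrm{OPT}_T$ ranged over all gates with $F_T(g)\le\alpha N_T(g)$, then (1) would force $c\le1-\alpha/\beta$, even for $m=1$.*

The proof is in Appendix A.6. By (i), the worst-case risk of the obvious rule tends to 100% as the grid is refined. By (ii), no $\beta<1$ suffices to keep up with gates that obey only a terminal constraint. The anytime contract of [12] is what gives the question a nontrivial answer at $c=1$.

## 3 Related Work via a Benchmark Framework

### 3.1 Prior guarantees, classified by benchmark

A guarantee for risk-constrained decisions names a class of streams, a benchmark, and the share of the benchmark obtained.

| Work | Streams | Benchmark | Share |
|---|---|---|---|
| CSA [12] | controlled frontier drift | largest safe threshold | additive gap |
| Ao et al. [1] | i.i.d., known risks | hindsight optimum, anytime constraint | additive gap |
| Mannor et al. [16] | arbitrary | feasible at the horizon | full share impossible |
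| Liakopoulos et al. [14], Braverman et al. [3] | arbitrary | feasible on windows, or nearly evenly paced | additive gap |
| Yeh et al. [18] | arbitrary | violates on $o(T)$ rounds | additive gap |
| Castiglioni et al. [4], Chiefari et al. [6] | arbitrary, with a feasibility margin | hindsight optimum | vanishes with the margin |
| **This paper** | arbitrary | feasible on every prefix | **exact, for all $\beta$ and $m$** |

Among these, the positive results for arbitrary streams do not cover our benchmark. A compliant gate may fail on a constant fraction of rounds, and it may save for a long time and then spend in a burst. The feasibility margin is also zero here, because on a failing round no action earns budget.

Humbert et al. [10] and Lee et al. [13] control selective risk on arbitrary streams. The optimality results of [10] are for stochastic streams, and the regret bound of [13] concerns a scalarized loss. Srinivas [17] studies a related trade-off between coverage and length for prediction intervals.

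### 3.2 Borrowed ideas

The closest mathematical ancestor is one-way trading, due to El-Yaniv, Fiat, Karp and Turpin [7]. We take from it the principle of guarding against the worst continuation, and the geometric price ladder in the lower bound (see also [11]). Our equation for $\beta_m/\alpha$ is their equation for the optimal ratio with $m$ trading days and price range $1/\alpha$.

Their trader sees each price and holds a single fixed budget. Our wrapper never sees a failure probability, and it faces $m$ reserves that are earned, spent and earned again in any order. The main content of our upper bound is that none of this worsens the constant.

The reserve is the wealth of $\alpha$-investing [8]. The analysis uses a Blackwell-type potential with entropic regularization [2, 5], a smoothed Lovász extension [15], and a standard stitched martingale bound [9].

## 4 Method: Threat-Priced Acting

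### 4.1 Preliminaries

Fix $\alpha<\beta<1$ and set
$$\varepsilon=\beta-\alpha,\qquad \ell=\ln\frac{1-\alpha}{\varepsilon},\qquad\Lambda=2+\ln m.$$
For $\tau\in[\beta,1]$ define
$$K_m(\tau)=\tau-\beta+\alpha m\Big(1-\Big(\frac{\beta-\alpha}{\tau-\alpha}\Big)^{1/m}\Big),\qquad
c_m(\beta)=\min\Big\{1,\ \min_{\beta<\tau\le1}\frac{\tau}{K_m(\tau)}\Big\}.\tag{2}$$
TPA takes a parameter $c\in(0,c_m(\beta)]$.

We silence each gate after its first breach. Let $\tilde a_t(g)=a_t(g)\mathbf 1\{g\text{ is live at }t\}$, and let $n_g,f_g$ be the running release and failure counts of the silenced gate. A round is *active* if some $\tilde a_t(g)=1$. Let $M_T\le T$ be the number of active rounds up to $T$. After round $T$ we have $n_g\le M_T$ and
$$f_g\le\alpha n_g+b(M_T)+1.\tag{3}$$

### 4.2 The statistic: the cost of the worst continuation

At the $k$th active round, use the counts from before the round to define the *reserves*, the *lags* and a smoothing scale:
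$$r_g=\alpha n_g-f_g+b(k)+1,\qquad y_g=N-cn_g,\qquad\sigma=\sigma_k=2+2\sqrt{k/\Lambda}.$$
By (3), $r_g\ge0$. Let $\mathcal D=\{d\in[0,\infty)^m:|d|\le\ell\}$, where $|d|=\sum_gd_g$. With $\phi(s)=\operatorname{clip}(1-s/\sigma,0,1)$, put
$$w_g=1-e^{-d_g},\qquad D(h)=\sum_gd_g\,\phi(h-y_g),\qquad\Gamma(d,y)=\varepsilon\int_0^\infty\big(e^{D(h)}-1\big)\,dh.$$
Let $H(d)=\sum_gd_g\big(2+\ln(\ell/d_g)\big)$, extended continuously to $d_g=0$. The statistic is the maximum over $\mathcal D$ of the strictly concave function
$$J(d)=c\sum_gw_gr_g-\Gamma(d,y)+\sigma H(d).\tag{4}$$

**Interpretation (not used in the proofs).** Offered outputs that fail at rate $u>\alpha$, gate $g$ can afford about $r_g/(u-\alpha)$ of them. The wrapper must follow once its lead $y_g$ is used up. The stream can do this with each gate in turn, at decreasing rates, and $d_g$ is the drop in $\ln(u-\alpha)$ after gate $g$ has spent. Without smoothing, $J(d)$ measures the failures beyond rate $\beta$ that this ladder forces on the wrapper.

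### 4.3 The deployment rule: a weighted vote

For $d\in\mathcal D$ define
$$\tau=\alpha+\varepsilon e^{|d|}\in[\beta,1],\qquad\gamma_g=\frac{\varepsilon d_g}{\sigma}\int_{y_g}^{y_g+\sigma}e^{D(h)}dh,\qquad\mu_g=\alpha w_g+\gamma_g.\tag{5}$$

> **TPA.** On an inactive round, abstain. On an active round, evaluate (5) at the maximizer of (4). If $\tau=1$, release. Otherwise release with probability
> $$\bar x=\frac c\tau\sum_g\tilde a_t(g)\,\mu_g.$$

The condition $c\le c_m(\beta)$ ensures $\bar x\le1$ (Appendix A.2). TPA stores $O(m)$ numbers, solves one concave program in $m$ variables per active round, and needs no horizon.

## 5 Theorems and Their Implications

For $\delta\in(0,1)$ let $B_\delta(k)=\sqrt{k\ln\big((3+\log_2k)^2/\delta\big)}$ for $k\ge1$, and $B_\delta(0)=0$.

### 5.1 Safety and utility: no assumption on the stream

**Motivation.** The guarantees in [12] need monotone risk and control of the frontier's drift. We want both guarantees with neither condition.

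**Theorem 5.1 (Upper bound).** *Let $\alpha<\beta<1$ and $0<c\le c_m(\beta)$. On every stream, TPA satisfies:*

*(i) Surely, $N_T\ge c\,\mathrm{OPT}_T$ and $M_T\le mN_T/c$ for all $T$.*

*(ii) For each $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$,*
$$F_T\le\beta N_T+\ell\Big(5\sqrt{\Lambda M_T}+2\Lambda+1+b(M_T)\Big)+B_\delta(M_T).\tag{6}$$

The proof is in Appendix A.2.

**Implications.** For a fixed grid and $b(k)=O(\sqrt{k\log\log k})$, the selective risk is at most $\beta+O(\sqrt{\log\log N_T/N_T})$ at all rounds simultaneously. With $c=1$, the wrapper is never a single release behind any compliant gate. Since gates are arbitrary, they may use different scores, and one of them may be CSA itself.

### 5.2 Optimality: the exact frontier

**Motivation.** A wrapper might hope to do better by exploiting nested thresholds, a well-calibrated score, or knowledge of the drift.

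**Theorem 5.2 (Frontier).** *For $\alpha<\beta<1$, the pair $(\beta,c)$ is attainable with $m$ gates if and only if $c\le c_m(\beta)$. The pair $(\alpha,c)$ is attainable if and only if $c\le1/m$.*

*Necessity holds already for $m$ thresholds on a deterministic score sequence, with independent outcomes satisfying $\mathbb P(z_t=1)=S_t$, and for wrappers that know the law of the stream.*

**Corollary 5.3 (Closed forms).**

*(i) For $m\ge2$, $(\beta,1)$ is attainable if and only if $\beta\ge\beta_m$, where $\beta_m$ is the unique root in $(\alpha,1)$ of*
$$\beta=\alpha m\Big(1-\Big(\frac{\beta-\alpha}{1-\alpha}\Big)^{1/m}\Big).\tag{7}$$
*As $m\to\infty$, $\beta_m$ increases to $\beta_\infty=\alpha\big(1+W(\frac{1-\alpha}{e\alpha})\big)$.*

*(ii) For $0<c\le1-\alpha$, $(\beta,c)$ is attainable for every $m$ if and only if*
$$\beta\ge\alpha\Big(1+W\big(\tfrac c{1-c}\,e^{-1-1/c}\big)\Big).$$

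The proofs are in Appendices A.3 and A.4.

**Implications.** The frontier for adversarial outcomes and arbitrary gates equals the frontier for a perfectly calibrated score whose distribution shifts. Better calibration therefore cannot improve it.

As $\alpha\to0$, keeping up fully costs $\beta_\infty\sim\alpha\ln(1/\alpha)$. Keeping a fixed fraction $c<1$ inflates the budget by a factor that does not depend on $\alpha$, and this factor exceeds $1$ by an amount exponentially small in $1/c$.

### 5.3 Stability: the inflation is paid only under drift

**Motivation.** An operator may accept $\beta_m$ as a worst case and still expect $\alpha$ on a stationary stream.

Let $m\ge2$, $c=1$, $\beta=\beta_m$ and $\bar b=m(2b+1)$. *Deferred TPA* follows the max-live rule until the first round that ends with $F_t>\alpha N_t+\bar b(N_t)$. From then on it runs TPA, keeping all counts accumulated since round 1.

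Consider increasing thresholds, and let $\mathcal F_t$ be the history through round $t$. The stream has a *fixed frontier* $g^\star\in\{0,\dots,m\}$ if, at every round, $\mathbb E[a_t(g)(z_t-\alpha)\mid\mathcal F_{t-1}]$ is nonpositive for $g\le g^\star$ and nonnegative for $g>g^\star$.

**Theorem 5.4 (Both regimes).**

*(i) On every stream, deferred TPA satisfies Theorem 5.1 with $\bar b(M_T)+1$ added to the right side of (6).*

*(ii) Suppose the stream has a fixed frontier and $b=B_{\delta/(m+1)}$. With probability at least $1-\delta$, deferred TPA satisfies $F_T\le\alpha N_T+\bar b(N_T)$ for all $T$ and, if $g^\star\ge1$, releases every output that threshold $g^\star$ releases.*

The proof is in Appendix A.5.

**Implications.** With a fixed frontier, the risk is $\alpha+O(m\sqrt{\log\log N_T/N_T})$ and no release is lost to the oracle threshold. No margin condition is needed. Starting optimistically does not raise the worst-case risk above $\beta_m$.

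## 6 Numerical Evaluation

The tables evaluate the formulas above at $\alpha=5\%$. They are rounded worst-case values, not simulations. The experiments in [12] use $m=15$.

| Number of gates $m$ | 2 | 5 | 15 | $\to\infty$ |
|---|---|---|---|---|
| Best fraction at risk 5% | 1/2 | 1/5 | 1/15 | 0 |
| Risk of the max-live rule | 9.5% | 20.8% | 44.1% | 100% |
| Optimal risk $\beta_m$ for $c=1$ | 8.2% | 10.7% | 12.0% | 12.6% |

| Fraction $c$, for all $m$ | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|
| Optimal risk | 5.24% | 6.15% | 7.99% | 12.62% |

## 7 Conclusion and Discussion

**Summary.** Formula (2) gives the exact cost of competing, on arbitrary streams, with the gates that have kept an anytime selective-risk contract. A weighted vote of the live gates attains it. Following the largest live threshold can be far worse.

**Scope and limitations.** The verifier is observed on every round, and (4) is maximized exactly. As in [12], utility counts all releases, including failed ones. The lower bound uses the requirement that (1) hold at every round, so the frontier for a single known horizon may differ. We do not claim that the additive terms in (6) are optimal, and they are substantial on short streams.

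**What the guarantee does and does not say.** TPA controls the realized failure rate of everything released so far. It does not certify that the next output is safe.

## References

1. R. Ao, H. Chen, D. Simchi-Levi, F. Zhu. Online resource allocation with average budget constraints. arXiv:2402.11425.
2. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
3. M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.
4. M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. *NeurIPS*, 2022.
5. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
6. E. F. Chiefari, F. E. Stradi, A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384.
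7. R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
8. D. Foster, R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *JRSS B*, 2008.
9. S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
10. P. Humbert, U. Gazin, R. Heller, E. Roquain. Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.
11. N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *J. ACM*, 2022.
12. H. Khosravi, X. Huo. Conformal Selective Acting: anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270.
13. M. Lee, Y. Jung, S. Park. Online conformal abstention under adversarial bandit feedback. arXiv:2506.14067.
14. N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. *ICML*, 2019.
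15. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
16. S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
17. V. Srinivas. Online conformal prediction with efficiency guarantees. *SODA*, 2026.
18. C. Yeh, N. Zhang, Y. Yue, A. Wierman. Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662.

## Appendix A: Deferred Proofs

### A.1 Three lemmas

**Lemma A.1 (Stitching).** *Let $\nu_t$ be a nondecreasing integer-valued process with $\nu_0=0$, and let $X_t=0$ whenever $\nu_t=0$. Suppose $\exp(\lambda X_t-\lambda^2\nu_t/8)$ is a supermartingale for every $\lambda>0$. Then with probability at least $1-\delta$, $X_t\le B_\delta(\nu_t)$ for all $t$.*

*Proof.* For $j\ge0$ let $h_j=\sqrt{2^{j-1}\ln((j+1)(j+2)/\delta)}$. Ville's inequality with $\lambda=4h_j/2^j$ gives
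$$\mathbb P(\exists t:\ \nu_t\le2^j,\ X_t\ge h_j)\le e^{-2h_j^2/2^j}=\frac{\delta}{(j+1)(j+2)}.$$
These bounds sum to $\delta$. For $\nu_t\ge1$ and $j=\lceil\log_2\nu_t\rceil$ we have $h_j\le B_\delta(\nu_t)$. ∎

**Lemma A.2 (The regularizer).** *On $\mathcal D$ we have $0\le H\le\ell\Lambda$ and $\partial_{d_g}H\ge1$. Also, $H$ is $(1/\ell)$-strongly concave for $\|\cdot\|_1$.*

*Proof.* We have $H(0)=0$ and $\partial_{d_g}H=1+\ln(\ell/d_g)\ge1$. The Hessian is $-\operatorname{diag}(1/d_g)$, and $\sum_gv_g^2/d_g\ge\|v\|_1^2/\ell$ by Cauchy–Schwarz. Being increasing, concave and symmetric, $H$ is largest at $d_g\equiv\ell/m$, where it equals $\ell\Lambda$. ∎

**Lemma A.3 (The lag term).** *Let $d\in\mathcal D$, $y\in[0,\infty)^m$ and $\theta\in[-1,1]^m$. In the notation of (5):*

- *(a) $\sum_g\gamma_g=\tau-\beta$, and $\Gamma(d,y)\ge\sum_g\gamma_gy_g$.*
- *(b) $0\le\mu_g\le\tau w_g$, and $\sum_g\mu_g\le K_m(\tau)$.*
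- *(c) $\Gamma(d,y+\theta)\ge\Gamma(d,y)+\sum_g\gamma_g\theta_g-\ell/\sigma$.*
- *(d) $\partial_{d_g}\Gamma(d,y)\le y_g+\sigma/2$, and $|\partial_{d_g}\Gamma(d,y+\theta)-\partial_{d_g}\Gamma(d,y)|\le1$.*

*Proof.* We use throughout that $\varepsilon e^{D(h)}\le\tau-\alpha\le1$ for all real $h$ and all $y$.

(a) We have $D(0)=|d|$ and $D(h)=0$ for large $h$. Almost everywhere,
$$-D'(h)=\sigma^{-1}\sum_gd_g\mathbf 1\{y_g<h<y_g+\sigma\}.$$
Hence $\sum_g\gamma_g=\varepsilon\int_0^\infty(-D')e^D=\varepsilon(e^{|d|}-1)=\tau-\beta$. Integration by parts gives
$$\Gamma(d,y)=\varepsilon\int_0^\infty h\,(-D'(h))\,e^{D(h)}dh\ge\sum_g\gamma_gy_g.$$

(b) For $s\in[0,1]$ we have $D(y_g+s\sigma)\le|d|-sd_g$. Thus
$$\gamma_g\le(\tau-\alpha)\int_0^1d_ge^{-sd_g}ds=(\tau-\alpha)w_g,$$
which gives $\mu_g\le\tau w_g$. By Jensen's inequality, $\sum_gw_g\le m(1-e^{-|d|/m})$. Since $e^{-|d|}=(\beta-\alpha)/(\tau-\alpha)$, part (a) gives $\sum_g\mu_g\le K_m(\tau)$.

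(c) By convexity of the exponential,
$$\Gamma(d,y+\theta)-\Gamma(d,y)\ge\sum_gd_g\int_0^\infty\varepsilon e^{D(h)}\big[\phi(h-y_g-\theta_g)-\phi(h-y_g)\big]dh.$$
Let $I=\mathbf 1_{[0,\sigma]}$. The bracket equals $\sigma^{-1}\int_0^{\theta_g}I(h-y_g-v)\,dv$. Since $\|I(\cdot-v)-I\|_{L^1}\le2|v|$, the bracket is within $\theta_g^2/\sigma$ of $\sigma^{-1}\theta_gI(h-y_g)$ in $L^1(dh)$. Substituting the latter yields $\sum_g\gamma_g\theta_g$, with total error at most $|d|/\sigma$.

(d) We have $\partial_{d_g}\Gamma=\int_0^\infty\phi(h-y_g)\,\varepsilon e^{D(h)}dh\le y_g+\sigma/2$. This integral is nondecreasing in every coordinate of $y\in\mathbb R^m$. Adding $1$ to all coordinates, or subtracting $1$ from all, translates an integrand with values in $[0,1]$ by one unit. That changes the integral by at most $1$. The vector $y+\theta$ lies coordinatewise between these two translates. ∎

### A.2 Upper bound (Theorem 5.1)

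Inactive rounds change none of $N,F,n_g,f_g$, so we consider only active rounds.

**Step 1: the rule is well defined and the lags stay nonnegative.** Initially $y=0$. Suppose $y\ge0$ before a round. By Lemma A.3(b) and (2), $0\le\bar x\le cK_m(\tau)/\tau\le1$.

The round changes $y_g$ by $A-c\tilde a(g)\in[-1,1]$. If every $y_g\ge1$, the lags remain nonnegative.

Suppose instead that some $y_g<1$. By $r_g\ge0$ and Lemmas A.2 and A.3(d),
$$\partial_{d_g}J\ge-(y_g+\sigma/2)+\sigma>0\quad\text{on }\mathcal D,$$
because $\sigma\ge2$. So the maximizer has $|d|=\ell$. Then $\tau=1$ and $A=1$, and no lag decreases.

Thus $N\ge cn_g$ always, for every $g$. Since $\mathrm{OPT}_T\le\max_gn_g$ and $M_T\le\sum_gn_g$, part (i) follows.

**Step 2: the potential.** For $k\ge0$ let $C_k=\ell\,(b(k)+1+\Lambda\sigma_k)$ and
$$\Psi_k=F-\beta N+\max_{\mathcal D}J-C_k,$$
evaluated with the counts *after* $k$ active rounds and the parameters $b(k),\sigma_k$.

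Since $\sum_gw_g\le\ell$, $\Gamma\ge0$ and $H\le\ell\Lambda$, we have $\Psi_0\le0$. Since $J(0)=0$,
$$F-\beta N\le\Psi_k+C_k.\tag{8}$$

To pass from $\Psi_{k-1}$ to $\Psi_k$, first update the parameters. Increasing $\sigma$ increases $\phi$ pointwise, and hence increases $\Gamma$. So this update raises $\max J$ by at most $C_k-C_{k-1}$. The resulting $J$ is the function that TPA maximizes at the $k$th active round. Call its maximizer $d^*$.

**Step 3: updating the counts.** Let $J^+$ be the function after the counts are updated, and put $\theta_g=A-c\tilde a(g)$. Then
$$J^+(d)-J(d)=c\sum_g\tilde a(g)w_g(\alpha-z)-\big[\Gamma(d,y+\theta)-\Gamma(d,y)\big].$$
By Lemma A.3(d), this difference is $2$-Lipschitz in $d$ for $\|\cdot\|_1$.

The first two terms of (4) are concave in $d$, so $J$ is $(\sigma/\ell)$-strongly concave. Hence $J(d)\le J(d^*)-\frac\sigma{2\ell}\|d-d^*\|_1^2$ on $\mathcal D$, and
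$$\max J^+\le J^+(d^*)+\max_{s\ge0}\Big(2s-\frac{\sigma s^2}{2\ell}\Big)=J^+(d^*)+\frac{2\ell}\sigma.$$
At $d^*$, Lemma A.3(a) and (c) give
$$J^+(d^*)-J(d^*)\le c\sum_g\tilde a(g)(\mu_g-zw_g)-A(\tau-\beta)+\frac\ell\sigma.$$
The term $F-\beta N$ changes by $A(z-\beta)$. Adding these bounds,
$$\Psi_k-\Psi_{k-1}\le c\sum_g\tilde a(g)(\mu_g-zw_g)+A(z-\tau)+\frac{3\ell}{\sigma_k}.\tag{9}$$

**Step 4: the vote works for both outcomes.** By the definition of $\bar x$ and Lemma A.3(b),
$$c\sum_g\tilde a(g)(\mu_g-zw_g)+\bar x(z-\tau)=cz\sum_g\tilde a(g)\Big(\frac{\mu_g}\tau-w_g\Big)\le0.$$
Let $x$ be the actual release probability. Either $x=\bar x$, or $\tau=1$ and $x=1\ge\bar x$. In both cases $x(z-\tau)\le\bar x(z-\tau)$. So (9) becomes
$$\Psi_k-\Psi_{k-1}\le\xi_k+3\ell/\sigma_k,\qquad\xi_k=(A-x)(z-\tau).\tag{10}$$

**Step 5: summation.** Given the past and the current $(a(\cdot),z)$, the variable $\xi_k$ has mean zero and lies in an interval of length at most $1$. By Hoeffding's lemma, Lemma A.1 applies to $X_T=\sum_{k\le M_T}\xi_k$ with $\nu_T=M_T$. Also
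$$\sum_{j=1}^k3/\sigma_j\le3\sqrt{\Lambda k},\qquad\Lambda\sigma_k=2\Lambda+2\sqrt{\Lambda k}.$$
Summing (10) and substituting in (8) gives (6). ∎

### A.3 The frontier (Theorem 5.2)

**Sufficiency.** For $\beta>\alpha$, apply Theorem 5.1. For $\beta=\alpha$, release with probability $x_t=\frac1m\sum_g\tilde a_t(g)$. Then $\sum_{t\le T}x_t\ge\mathrm{OPT}_T/m$, and $\sum_{t\le T}x_t(z_t-\alpha)\le1$ by (3). Two applications of Lemma A.1 replace $x_t$ by $A_t$ at cost $B_\delta(T)$, with probability at least $1-2\delta$.

**Necessity for $\beta>\alpha$.** Let $c_m(\beta)<c\le1$. Choose $\tau\in(\beta,1]$ and $\kappa\in(0,1)$ with
$$(1-\kappa)\,cK_m(\tau)>\tau.\tag{11}$$
Put $\rho=\big(\frac{\beta-\alpha}{\tau-\alpha}\big)^{1/m}$ and $u_j=\alpha+(\tau-\alpha)\rho^{j-1}$. Then $\tau=u_1>\dots>u_{m+1}=\beta$, and
$$u_j-u_{j+1}=(1-\rho)(u_j-\alpha),\qquad(1-\rho)\sum_{j=1}^mu_j=K_m(\tau).\tag{12}$$

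The gates are the thresholds $u_1,\dots,u_m$. Outputs fail independently, each with probability equal to its score. The stream has $m+1$ phases:

- Phase $0$ has $n$ rounds with score $0$.
- Phase $j=1,\dots,m$ has $\lfloor(1-\kappa)\alpha n/(u_j-\alpha)\rfloor$ rounds with score $u_j$.

Let $T_j=\Theta(n)$ be the last round of phase $j$. What follows $T_m$ is irrelevant.

Threshold $u_j$ releases all of phase $0$, skips phases $1,\dots,j-1$, and releases all of phase $j$. Throughout phase $j$, its expected value of $F_t(g)-\alpha N_t(g)$ is at most $-\kappa\alpha n$. By Kolmogorov's maximal inequality, it is compliant through $T_j$ with probability tending to $1$. So, with probability tending to $1$,
$$\mathrm{OPT}_{T_j}\ge(1-\kappa)\frac{nu_j}{u_j-\alpha}-1\qquad(j=1,\dots,m).\tag{13}$$

For any wrapper, $\sum_tA_t(z_t-S_t)$ is a martingale with variance $O(n)$ at time $T_m$. So, with probability tending to $1$ uniformly over wrappers,
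$$\begin{aligned}F_{T_m}-\beta N_{T_m}&\ge-\beta N_{T_0}+\sum_{j=1}^m(u_j-\beta)(N_{T_j}-N_{T_{j-1}})-n^{2/3}\\&=-\tau N_{T_0}+\sum_{j=1}^m(u_j-u_{j+1})N_{T_j}-n^{2/3}.\end{aligned}$$
Suppose the release inequality in (1) holds at $T_1,\dots,T_m$. Using $N_{T_0}\le n$, (12) and (13), we obtain
$$F_{T_m}-\beta N_{T_m}\ge n\big[(1-\kappa)cK_m(\tau)-\tau\big]-o(n).$$
By (11), this violates the risk inequality in (1) for large $n$. Hence the probability of (1) tends to $0$ along these streams.

**Necessity for $\beta=\alpha$.** A wrapper that attains $(\alpha,c)$ also attains $(\beta,c)$ for every $\beta>\alpha$. Fix $\tau\in(\alpha,1]$ and let $\beta\downarrow\alpha$ in $cK_m(\tau)\le\tau$. This gives $c(\tau-\alpha+\alpha m)\le\tau$. Letting $\tau\downarrow\alpha$ gives $c\le1/m$. ∎

### A.4 Closed forms (Corollary 5.3)

(i) For $m\ge2$, Theorem 5.2 excludes $\beta=\alpha$. For $\beta>\alpha$, the function $K_m(\tau)-\tau$ is increasing in $\tau$. So $c_m(\beta)=1$ exactly when $K_m(1)\le1$, that is, when $\beta$ is at least the right side of (7). That side decreases from $\alpha m$ to $0$ as $\beta$ runs from $\alpha$ to $1$, so the root is unique.

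For $s\in(0,1)$, $m(1-s^{1/m})$ increases to $\ln(1/s)$. Hence $\beta_m$ increases to the root of $\beta=\alpha\ln\frac{1-\alpha}{\beta-\alpha}$. With $v=\beta/\alpha-1$, this equation reads $ve^v=\frac{1-\alpha}{e\alpha}$.

(ii) Attainability for all $m$ is equivalent to $\beta>\alpha$ together with
$$\psi(\tau):=c\Big(\tau-\beta+\alpha\ln\frac{\tau-\alpha}{\beta-\alpha}\Big)-\tau\le0\quad\text{on }[\beta,1].$$
On $(\alpha,\infty)$, the concave function $\psi$ peaks at $\tau_0=\alpha/(1-c)\le1$, where
$$\frac{\psi(\tau_0)}{c\alpha}=\ln\frac{c}{(1-c)v}-1-\frac1c-v.$$
If $\beta\le\tau_0$, the condition is therefore $ve^v\ge\frac c{1-c}e^{-1-1/c}$, as claimed.

If $\beta>\tau_0$, both sides of the claimed equivalence hold. Indeed $\psi\le\psi(\beta)=-\beta$ on $[\beta,1]$, and $v>c/(1-c)$. ∎

### A.5 Both regimes (Theorem 5.4)

**(i)** Up to and including the round that triggers the switch, the wrapper releases on every active round. So $N=M$, $y\ge0$ and $F\le\alpha N+\bar b(M)+1$, and the claims hold during this stage.

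Suppose the switch follows the $k$th active round. It suffices to show $\Psi_k\le\bar b(k)+1$, because Steps 1–5 of Appendix A.2 then apply from that round on.

Let $G=N-F$. Every recommendation of a live gate was followed, and every release was recommended by a live gate. Hence
$$n_g-f_g\le G,\qquad\sum_gf_g\ge F.$$
Fix $d\in\mathcal D$, with smallest coordinate $d_{\min}$. Lemma A.3(b) gives
$$\mu_gn_g-w_gf_g=\mu_g(n_g-f_g)-(w_g-\mu_g)f_g\le\mu_gG-(1-\tau)w_gf_g.$$
Using Lemma A.3(a) and $c=1$,
$$\begin{aligned}F-\beta N+J(d)-C_k&\le F-\tau N+\sum_g(\mu_gn_g-w_gf_g)\\&\le G\Big(\alpha\sum_gw_g-\beta\Big)+(1-\tau)e^{-d_{\min}}F.\end{aligned}\tag{14}$$

Raise the smallest coordinate of $d$ by $\ell-|d|$. This increases $\sum_gw_g$ by
$$\zeta=e^{-d_{\min}}\,\frac{1-\tau}{1-\alpha}\in[0,1].$$
By Jensen's inequality and (7), the new sum is at most $m(1-e^{-\ell/m})=\beta/\alpha$. So $\alpha\sum_gw_g-\beta\le-\alpha\zeta$. The right side of (14) is therefore at most
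$$\zeta\big((1-\alpha)F-\alpha G\big)=\zeta(F-\alpha N)\le\bar b(k)+1.$$

**(ii)** Let $X_t(g)=F_t(g)-\alpha N_t(g)$. Apply Hoeffding's lemma conditionally on $\mathcal F_{t-1}$ and $a_t(g)=1$. This shows that Lemma A.1 applies to each of the following processes, with the corresponding release count as $\nu$:

- $-X_t(g)$, for each $g>g^\star$;
- $X_t(g^\star)$, if $g^\star\ge1$;
- if $g^\star\ge1$, the increment of $X_t(g^\star)$ after the stopping time by which all larger thresholds have breached.

There are at most $m+1$ such processes. So with probability at least $1-\delta$, each is at all times at most $b$ of its release count. We work on this event, on which $g^\star$ never breaches.

Before any switch, the wrapper copies the largest live threshold. It thus copies each $g\ge g^\star$ over at most one interval of rounds, and copies no smaller threshold. While $g$ is live, $N_t(g)\le N_t$.

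Consider $F_T-\alpha N_T$ at any round $T$ of this stage. An interval $(s,t]$ spent copying $g>g^\star$ contributes
$$X_t(g)-X_s(g)\le\big(b(N_T)+1\big)+b(N_T).$$
The interval spent copying $g^\star$ contributes at most $b(N_T)$. The total is at most $\bar b(N_T)$, so the switch never occurs. Both claims follow. ∎

### A.6 The two obstacles (Proposition 2.1)

(i) With $G=N-F$ as in Appendix A.5, inequality (3) gives $(1-\alpha)f_g\le\alpha(n_g-f_g)+1\le\alpha G+1$. Summing over $g$ gives $(1-\alpha)F\le m\alpha(N-F)+m$, which implies the bound.

For sharpness, take the scores and thresholds of Appendix A.3. Let each phase $j\ge1$ consist of $\lfloor\alpha n/(1-\alpha)\rfloor$ outputs that all fail. Threshold $u_j$ is live throughout phase $j$, so the rule releases everything. Its risk tends to $m\alpha/(1-\alpha+m\alpha)$ as $n\to\infty$.

(ii) Take one gate that always releases, and fix $\beta<u<u'<1$. Present $n$ outputs that fail independently with probability $u$, followed by $n'=\lceil n(u'/\alpha-1)\rceil$ correct ones.

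With probability tending to $1$, the gate's final risk is at most $\alpha$, and the wrapper has $F_n\ge uN_n-n^{2/3}$. The risk inequality in (1) at round $n$ then forces $N_n=o(n)$. The release inequality at round $n+n'$ gives $c(n+n')\le n'+o(n)$, so $c\le1-\alpha/u'$. Let $u$ and $u'$ decrease to $\beta$. ∎
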